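# THE PRICE OF MONOTONICITY FOR EXPECTED MAXIMUM PRODUCTION FRONTIERS

Claude

*Autonomous unpublished manuscript*

This paper asks how accurate a production frontier estimator can be if it must be monotone for every dataset. We consider estimators that are computed, like unconditional expected maximum frontiers, from the transformed outputs $Y_i\mathbb 1(X_i\le x)$. No monotone estimator of this kind has a centered normal limit under two laws that differ only in $\mathbb P(X\le x)$. When the tail constant at the frontier is unknown, the Free Disposal Hull estimator is asymptotically minimax in this class, with the exact constant, even for linear frontiers and uniform data. The bound extends to full-sample estimators that are ordinal in the inputs and never lowered by the entry of a firm. When the tail index is known and the density of the transformed output lies in a known band, we solve a finite-sample minimax problem exactly. For bands that shrink slowly enough and a joint density with a jump at the frontier, a shifted expected maximum frontier of explicit order has efficiency above 0.8 with two or more inputs, while unconditional quantile frontiers stay below 0.74. With one input, both lose an unbounded factor to an estimator with harmonic weights.

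## 1. INTRODUCTION

Production theory describes a technology by the set $\Psi$ of feasible pairs of inputs $x\in\mathbb R_+^p$ and output $y\in\mathbb R_+$. Firms are judged against the frontier $\varphi(x)=\sup\{y:(x,y)\in\Psi\}$. Since unused inputs can be discarded, $\varphi$ is nondecreasing, and it is natural to ask the same of any benchmark estimated from a sample $(X_1,Y_1),\dots,(X_n,Y_n)$.

The Free Disposal Hull (FDH) estimator of Deprins, Simar, and Tulkens (1984) meets this requirement. It is the largest output among the *peers* of $x$, that is, the firms with $X_i\le x$. It is biased, sensitive to outliers, and converges at the slow rate $n^{-1/(p+1)}$ in the standard case (Park, Simar, and Weiner, 2000). The conditional expected maximum frontiers of Cazals, Florens, and Simar (2002) and the conditional quantile frontiers of Aragon, Daouia, and Thomas-Agnan (2005) are more robust, but they need not be monotone.

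Daouia, Florens, and Simar (2021), hereafter DFS, restored monotonicity by working with the transformed outputs $Y_i\mathbb 1(X_i\le x)$. Their unconditional expected maximum frontier $\widehat\varphi_m$ is nondecreasing for every dataset. To estimate $\varphi$ itself, they add an estimate of its bias and obtain a centered normal limit.

This last step loses monotonicity. The corrected estimator has the form $\widehat\varphi_m+\lambda(\widehat\varphi_{a\tilde m}-\widehat\varphi_{\tilde m})$, with $\lambda>0$, $a\ge2$ and $\tilde m<m$. If all outputs equal 1 and a fraction $t$ of the firms are not peers, its value is $1-t^m+\lambda(t^{\tilde m}-t^{a\tilde m})$. This exceeds 1 for small $t>0$ and falls back to 1 at $t=0$. Could a better correction keep monotonicity? More generally, what is the best monotone estimator that can be built from the transformed outputs, and how close to it is $\widehat\varphi_m$?

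We answer these questions for estimation at a point $x$.

First, no monotone estimator of this kind is asymptotically centered under two laws that differ only in the share of peers (Theorem 1). If the tail constant is unknown, none improves on the asymptotic maximal risk of FDH, even in a two-parameter model where the rate $n^{-1/2}$ is otherwise available in every dimension (Theorem 2). The same bound holds for estimators that use the full sample, are ordinal in the inputs, and are never lowered by entry (Theorem 3).

Second, suppose that the tail index is known and the tail constant lies between two known values. We construct a monotone estimator that is exactly optimal in finite samples, for small tolerances and an explicit range of error probabilities (Theorem 4). For narrow bands we derive the optimal order $m$ and the efficiency of $\widehat\varphi_m$ (Theorems 5 and 6).

Earlier optimality results for FDH, such as those of Korostelev, Simar, and Tsybakov (1995), rest on the size of the class of frontiers. Here the frontier may be linear with known slope, and the bound comes from the requirements placed on the estimator. Without those requirements, extreme-value methods give centered or faster estimators under second-order conditions (Hall, 1982; Daouia, Florens, and Simar, 2010, 2012; DFS). Expected maxima and quantiles were compared by Daouia and Gijbels (2011), but we know of no comparison of either family with an optimal monotone estimator.

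Several of our tools are borrowed. The inequality in Theorem 1 is a version of one used for threshold functions by Bollobás and Thomason (1987). We exclude superefficiency by averaging over the parameter, as in Bahadur (1964). Theorem 4 uses the passage from tests to estimators of Huber (1968) and the density bands of Kassam (1981); see also Fauß and Zoubir (2016). The balance of worst-case bias against variance is in the spirit of Donoho (1994).

Section 2 studies monotone estimators in general. Section 3 treats the choice of $m$, Section 4 evaluates the efficiencies, and Section 5 concludes. All proofs are in the Appendix.

## 2. MONOTONE BOUNDARY REGRESSION

### 2.1. Expected Maximum Production Frontiers

The observations are i.i.d. Fix $x$ and put $Z_i=Y_i^x=Y_i\mathbb 1(X_i\le x)$. The right endpoint of the law $P$ of $Z_i$ is $\theta=\varphi(x)$. With $Z_{[1]}\ge\dots\ge Z_{[n]}$ denoting the ordered values, the FDH estimator is $Z_{[1]}$, and

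$$\widehat\varphi_m(x)=\sum_{i=1}^n\Big\{\Big(1-\frac{i-1}{n}\Big)^m-\Big(1-\frac in\Big)^m\Big\}Z_{[i]}.\tag{1}$$

We call $Z_{[k]}$ an unconditional quantile frontier. The tail assumption of DFS is the following.

**Condition $\mathcal C(\rho,\ell)$:** $P(Z>\theta-v)\sim\ell v^\rho$ as $v\downarrow0$.

The standard case, where the joint density has a jump at the frontier, is $\rho=p+1$. Throughout, $\rho\ge1$ and $\gamma=1/\rho$. We write $S_i=E_1+\dots+E_i$ for sums of independent standard exponential variables.

Our lower bounds need only the laws $P_{\theta,\ell}$ defined, for $\theta>1$ and $0<\ell\le1$, by

$$P_{\theta,\ell}(Z>\theta-v)=\ell v^\rho\quad(0\le v\le1),\qquad P_{\theta,\ell}(Z=0)=1-\ell.\tag{2}$$

Risks are taken over $\theta\in\Theta=[2,3]$. For $\rho=p+1$, the law (2) arises from a linear frontier when $\mathbb P(X\le x)=\ell$ and the peers are uniform on

$$\{(x+u,y):\ u\le0,\ \theta-1<y<\theta+u_1+\dots+u_p\}.$$

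In this model, the average output of the peers plus $\rho/(\rho+1)$ is a $\sqrt n$-consistent and asymptotically normal estimator of $\theta$, for every $p$.

### 2.2. Monotonicity Requirement

A *rule* is an estimator $T(x;Y_1^x,\dots,Y_n^x)$, where $T(x;z)$ is Borel in $z$ and right-continuous in $x$. It may depend on $n$ and on $\rho$ in any way. The rule is *monotone* if the estimated frontier is nondecreasing in $x$ for every dataset. A function on $\mathbb R_+^n$ is *entry-monotone* if it never decreases when a zero coordinate is replaced by another value.

PROPOSITION 1. *If a rule is monotone, then $T(x;\cdot)$ is entry-monotone for every $x$. Conversely, every entry-monotone Borel function defines a monotone rule.*

We therefore drop $x$ from the notation. An entry-monotone function need not be symmetric, continuous, or increasing in its positive coordinates. Examples include $s+\sum_iw_iZ_{[i]}$ with $w_i\ge0$, and in particular (1).

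### 2.3. Bias Correction

We write $Q\ge rP$ on a set if the inequality holds on all its measurable subsets.

THEOREM 1. *Let $P$ and $Q$ be laws on $\mathbb R_+$ with $Q\ge rP$ on $(0,\infty)$, for some $r\ge1$.*

(i) *For every monotone rule $T$ and every real $c$,*
$$Q^n(T\le c)\le\{P^n(T\le c)\}^r.$$

(ii) *Let $r>1$, let $P$ and $Q$ have the same endpoint $\theta$, and let $T_n$ be monotone rules. Then $P^n(T_n\le\theta)$ and $Q^n(T_n\le\theta)$ cannot have a common limit in $(0,1)$. In particular, $(T_n-\theta)/s_n$ cannot be asymptotically standard normal under both laws, for any positive $s_n$, which may be random and may depend on the law.*

The hypothesis holds when the peers have the same output distribution under both laws and $\mathbb P(X\le x)$ is $r$ times larger under $Q$. Thus a monotone rule cannot be asymptotically median-unbiased under both, nor can it be an asymptotically exact one-sided confidence bound under both.

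The conclusion also applies within the assumptions of Theorem 6 of DFS, which add to $\mathcal C(\rho,\ell)$ a second-order expansion of the population expected maximum as $m\to\infty$. Let $P$ satisfy them with $P(\{0\})>1/2$, and let $Q$ be the law of the larger of two independent draws from $P$. The expected maximum of order $m$ under $Q$ is that of order $2m$ under $P$, so $Q$ satisfies the same assumptions with $2\ell$ in place of $\ell$. Moreover, $Q\ge2P(\{0\})P$ on $(0,\infty)$. Hence no monotone rule satisfies the conclusion of that theorem under both laws.

### 2.4. Minimax and Robustness Properties

A biased estimator might still be much more accurate than FDH. We now exclude this, and we allow at the same time for a fixed number $q\ge0$ of outliers.

For $J\subset\{1,\dots,n\}$, let $T^{J,z}$ be the value of $T$ after the observations indexed by $J$ are replaced by constants $z$. Let $L:\mathbb R_+\to\mathbb R_+$ be bounded, continuous and nondecreasing. For $P$ satisfying $\mathcal C(\rho,\ell)$, put

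$$R_n(T,P)=\sup_{|J|\le q,\ z}\mathbb E_P\,L\big((n\ell)^\gamma|T^{J,z}-\theta|\big).$$

For $q=0$ this is the ordinary normalized risk.

THEOREM 2. *Let $T_n$ be any sequence of monotone rules.*

(i) *We have*
$$\sup_{\theta\in\Theta,\ 0<\ell\le1}\ \limsup_{n\to\infty}R_n(T_n,P_{\theta,\ell})\ \ge\ \mathbb E\,L(S_{q+1}^\gamma).$$

(ii) *The monotone rule $Z_{[q+1]}$ satisfies $\limsup_nR_n(Z_{[q+1]},P)\le\mathbb E\,L(S_{q+1}^\gamma)$ for every $P$ satisfying $\mathcal C(\rho,\ell)$.*

(iii) *For any $0<\ell_0<\ell_1\le1$, it is impossible that $n^\gamma(T_n-\theta)\to0$ in probability under $P_{\theta,\ell}$ for all $\theta\in\Theta$ and both $\ell\in\{\ell_0,\ell_1\}$.*

For $q=0$, the Weibull limit of FDH therefore gives the exact asymptotic minimax risk of monotone rules. The supremum in (i) is outside the limit, so the bound concerns fixed laws. A constant shift of FDH can help at a given $\ell$, but it cannot lower the risk uniformly in $\ell$.

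Without monotonicity the bound fails for $\rho>2$, even under $\mathcal C(\rho,\ell)$ alone. Take $q=0$ and a fixed $k$. The normalized error of the Pickands-type estimator

$$Z_{[k]}+\frac{Z_{[k]}-Z_{[2k]}}{2^\gamma-1}\tag{3}$$

converges in law to $\{S_{2k}^\gamma-(2S_k)^\gamma\}/(2^\gamma-1)$. This is $O_p(k^{\gamma-1/2})$, so the limiting risk can be brought arbitrarily close to $L(0)$.

### 2.5. Extension to the Full Sample

One may leave the class of rules, for instance by isotonizing a corrected estimator with the method of Daouia and Simar (2005). The next result shows that any gain then requires giving up one of two other properties of FDH.

Let each of $n$ firms be either idle, recorded as $0$, or active, recorded as $(X_i,Y_i)$. An estimator of $\varphi(x)$ is now any Borel function of all $n$ records.

- It is *entry-monotone* if it never decreases when an idle firm becomes active.
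- It is *ordinal* if, for each $j$, it is unchanged when a strictly increasing map of $\mathbb R_+$ into itself that fixes $x_j$ is applied to the $j$th input of all active firms.

Take $x_j\ge2p$ for all $j$. Under $\widetilde P_{\theta,\pi,h}$, a firm is active with probability $\pi$, and its record is then uniform on

$$\{(x+u,y):\ \max_ju_j\le h,\ \theta-1<y<\theta+u_1+\dots+u_p\}.$$

Put $Y^x=0$ for idle firms. Then $Y^x$ has law (2) with $\rho=p+1$ and $\ell=\pi(1+ph)^{-\rho}$. Define $R_n$ as before, with arbitrary records as outliers.

THEOREM 3. *For every sequence $T_n$ of entry-monotone ordinal estimators,*

$$\sup_{\theta\in\Theta,\ 0<\pi\le1,\ h\in\{1,2\}}\ \limsup_{n\to\infty}R_n(T_n,\widetilde P_{\theta,\pi,h})\ \ge\ \mathbb E\,L\big(S_{q+1}^{1/(p+1)}\big).$$

The bound is again attained by $Z_{[q+1]}$. These two properties thus force the curse of dimensionality of FDH, together with its constant, on uniform data under a linear frontier. Data Envelopment Analysis is not subject to the bound because it is not ordinal, and (3) is not subject to it because it is not entry-monotone.

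### 2.6. The Optimal Monotone Frontier

Theorem 2 leaves room for rules that use prior information on $\ell$. Let $\rho>1$ and $0<\ell_0<\ell_1\le1$ be known. We compare two models:

- The *parametric model* is $\mathcal P_\theta=\{P_{\theta,\ell_0},P_{\theta,\ell_1}\}$.
- The *band model* $\mathcal B_\theta$ consists of all laws on $[0,\theta]$ whose restriction to $(\theta-1,\theta]$ has a density between $\ell_0\rho(\theta-z)^{\rho-1}$ and $\ell_1\rho(\theta-z)^{\rho-1}$.

For a tolerance $a>0$ and $\mathcal M\in\{\mathcal P,\mathcal B\}$, the worst-case probabilities of overshooting and undershooting are

$$\alpha_+(T,\mathcal M)=\sup_{\theta\in\Theta,\,P\in\mathcal M_\theta}P^n(T>\theta+a),\qquad\alpha_-(T,\mathcal M)=\sup_{\theta\in\Theta,\,P\in\mathcal M_\theta}P^n(T<\theta-a).$$

Let $b\in(a,1-a]$ solve

$$\frac{\ell_0}{\ell_1}\Big(\frac{b+a}{b-a}\Big)^{\rho-1}=1-2a\ell_0(b+a)^{\rho-1}.\tag{4}$$

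By the intermediate value theorem, a solution exists for all sufficiently small $a$. Define

$$\xi(s)=\log\frac{s+a}{s-a}-\log\frac{b+a}{b-a}\qquad(a<s<b),$$

with $\xi(s)=\infty$ for $s\le a$ and $\xi(s)=0$ for $s\ge b$. For $c>0$, let $T_c$ be the unique solution $t$ of

$$\sum_{i=1}^n\xi(t-Z_i)=c.\tag{5}$$

THEOREM 4. *Suppose that (4) has a solution $b\in(a,1-a]$, and let $n\ge1$ and $c>0$. Then $T_c$ is monotone, and its error probabilities $\alpha_\pm(c)$ are the same in both models. Moreover:*

(i) *every monotone rule with $\alpha_+(T,\mathcal P)\le\alpha_+(c)$ has $\alpha_-(T,\mathcal P)\ge\alpha_-(c)$;*

(ii) *every rule, monotone or not, with $\alpha_+(T,\mathcal B)\le\alpha_+(c)$ has $\alpha_-(T,\mathcal B)\ge\alpha_-(c)$.*

*As $c$ varies, $\alpha_+(c)$ takes every value strictly between $0$ and $1-\{1-\ell_1(b-a)^\rho\}^n$.*

Over this range, imposing monotonicity in the parametric model costs exactly as much as replacing that model by the whole nonparametric band. Conversely, when only the band is known, monotonicity costs nothing. Note that $T_c$ lies above the FDH estimator, so it offers no protection against gross outliers.

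## 3. TRIMMING SELECTION PROBLEM

The usual way to use a partial frontier is to compute it and then shift it upward. A constant shift preserves monotonicity. We now determine how much this recipe loses and which order $m$ it calls for.

Let $\ell_0=\ell\in(0,1)$ be fixed and $\ell_1=\ell e^\eta$, where $\eta=\eta_n>0$ satisfies

$$\eta\to0,\qquad n\eta^2/\log n\to\infty.\tag{6}$$

The width $\eta$ may reflect uncertainty about the tail constant, or its variation over a range of inputs that one shift must serve.

Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. The *half-length* of a rule in a model is the infimum of the tolerances $a$ for which $\alpha_+\le\alpha$ and $\alpha_-\le\alpha$. We consider four infima of half-lengths:

- $a_n^{\rm mon}$, over monotone rules, in the parametric model;
- $a_n^{\rm all}$, over all rules, in the band model;
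- $a_n^{\rm em}$, over the rules $\widehat\varphi_m(x)+s$, in the band model;
- $a_n^{\rm qu}$, over the rules $Z_{[k]}+s$, in the band model.

Here $m$, $k$ and $s$ are nonrandom. Whenever a weighted sum $\sum_iw_iZ_{[i]}$ is said below to attain a bound, this is meant asymptotically and with the shift

$$s=\tfrac12(\ell_0^{-\gamma}+\ell_1^{-\gamma})\sum_iw_i(i/n)^\gamma.\tag{7}$$

### 3.1. Multiple Inputs

For $\rho>2$, define

$$\bar a_n(K)=\frac12\Big(\frac{\eta}{\rho-2}\Big)^{1-2\gamma}\Big(\frac{z_\alpha^2K}{n\ell}\Big)^{\gamma},\qquad K_*=2\Big(\frac{\rho-2}{\rho-1}\Big)^{\rho-1},$$

and

$$A_{\rm em}=\Gamma(1+\gamma),\qquad D_{\rm em}=\rho\{\Gamma(1+\gamma)^2-4^{-\gamma}\Gamma(1+2\gamma)\},\qquad K_{\rm em}=A_{\rm em}^{\rho-2}D_{\rm em}.$$

THEOREM 5. *Let $\rho>2$ and assume (6).*

(i) *We have $a_n^{\rm mon}\sim a_n^{\rm all}\sim\bar a_n(K_*)$. This is attained by*
$$\sum_{i=1}^k\Big\{\Big(\frac ik\Big)^{1-2\gamma}-\Big(\frac{i-1}k\Big)^{1-2\gamma}\Big\}Z_{[i]},\qquad k\sim\frac{2(\rho-1)(\rho-2)z_\alpha^2}{\eta^2}.\tag{8}$$

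(ii) *We have $a_n^{\rm em}\sim\bar a_n(K_{\rm em})$. This is attained by the order*
$$m\sim c_\rho\,\frac{n\eta^2}{z_\alpha^2},\qquad c_\rho=\frac{A_{\rm em}^2}{(\rho-2)^2D_{\rm em}}.\tag{9}$$

(iii) *We have $a_n^{\rm qu}\sim\bar a_n(1)$.*

The best monotone rule thus improves on the FDH rate by a factor of exact order $\eta^{1-2/\rho}$. The expected maximum frontier achieves this rate with an order $m$ proportional to $n\eta^2$.

### 3.2. A Single Input

With one input and a jump at the frontier we have $\rho=2$, and the conclusion changes.

THEOREM 6. *Let $\rho=2$ and assume (6). Then*

$$a_n^{\rm mon}\sim a_n^{\rm all}\sim\frac{z_\alpha}{\sqrt{2n\ell\log(1/\eta)}}.$$

*This is attained by the harmonically weighted frontier*

$$\frac{\sum_{i=1}^kZ_{[i]}/i}{\sum_{i=1}^k1/i},\qquad k=\lceil\eta^{-2}\rceil.\tag{10}$$

*Both $a_n^{\rm em}$ and $a_n^{\rm qu}$ are of exact order $n^{-1/2}$.*

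Hence no sequence of orders $m$ attains the optimal rate in this case.

## 4. NUMERICAL ILLUSTRATIONS

For a given band, $\bar a_n(K)$ depends on $K$ and $n$ only through $K/n$. In terms of sample size, the asymptotic efficiency of the expected maximum frontier is therefore $K_*/K_{\rm em}$, and that of the quantile frontier is $K_*$. Table 1 evaluates these formulas in the standard case.

TABLE 1. *Efficiencies and the constant in (9), for $\rho=p+1$.*

| Number of inputs $p$ | 2 | 3 | 4 | 5 | 6 | 7 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Expected maximum | 0.816 | 0.925 | 0.958 | 0.971 | 0.975 | 0.977 | 0.945 |
| Quantile | 0.500 | 0.593 | 0.633 | 0.655 | 0.670 | 0.680 | 0.736 |
| $c_\rho$ | 1.162 | 0.263 | 0.110 | 0.059 | 0.037 | 0.025 | 0 |

With two inputs, a quantile frontier needs twice as many firms as the optimal rule, whereas the expected maximum frontier needs about 23% more. The ranking is the same in every higher dimension.

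PROPOSITION 2. *For every integer $p\ge2$ and $\rho=p+1$, we have $K_*<2/e<0.8<K_*/K_{\rm em}$.*

## 5. CONCLUSION

An estimator built from the transformed outputs is monotone for every dataset only if a new peer can never lower it. This property rules out centered limits across laws with different shares of peers, and it makes FDH asymptotically minimax when the tail constant is unknown. In the setting of Theorem 4, its cost equals that of passing from a parametric model to a density band. For narrow bands, a jump at the frontier and at least two inputs, the shifted expected maximum frontier is close to the best rule.

All our risk bounds are pointwise in $x$, and Theorems 4–6 take $\rho$ as known and assume no outliers. The best monotone rule for a band combined with gross outliers remains to be determined.

## Appendix: Proofs

**Proof of Proposition 1.** Let $z$ be obtained from $z'$ by setting its $j$th coordinate to zero. Consider the dataset with outputs $z'$, with $X_i=x$ for $i\ne j$, and with $X_j=x+\varepsilon\mathbf 1$. Monotonicity gives $T(x;z)\le T(x+\varepsilon\mathbf 1;z')$. Now let $\varepsilon\downarrow0$. The converse holds because increasing $x$ changes only zero coordinates of $(Y_1^x,\dots,Y_n^x)$. ■

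The following lemma is stated for general records, as Theorem 3 requires.

LEMMA A.1. *Let $\mathcal E$ be a measurable space with a distinguished measurable point $0$. Let $P,Q$ be laws with $Q\ge rP$ on $\mathcal E\setminus\{0\}$, where $r\ge1$. If a measurable set $B\subset\mathcal E^n$ is closed under replacing coordinates by $0$, then $Q^n(B)\le P^n(B)^r$.*

**Proof.** We use induction, the case $n=0$ being trivial. Let $B_z$ be the section of $B$ at last coordinate $z$, and put $f(z)=P^{n-1}(B_z)\le f(0)$. The induction hypothesis gives $Q^n(B)\le\int f^r\,dQ$, which settles the case $f(0)=0$.

Otherwise, $g=1-f/f(0)$ takes values in $[0,1]$ and vanishes at $0$. Using $(1-g)^r\le1-g$, then $Q\ge rP$, and then Bernoulli's inequality, we obtain

$$\int f^r\,dQ\le f(0)^r\Big(1-r\int g\,dP\Big)\le f(0)^r\Big(1-\int g\,dP\Big)^r=P^n(B)^r.\qquad■$$

**Proof of Theorem 1.** For (i), apply Lemma A.1 to $B=\{T\le c\}$. A common limit $u$ in (ii) would satisfy $u\le u^r$, which is impossible for $0<u<1$. Centered normal limits would give $u=1/2$. ■

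LEMMA A.2. *Let $\theta\in\Theta$, $0<\delta,d<1$, $\ell,\ell'\in(0,1]$ and $\theta'=\theta-(1-\delta)d$. Suppose that*

$$1\le r\le\delta^{\rho-1}(1-\ell d^\rho)\,\ell'/\ell.\tag{A.1}$$

*Then, for every monotone rule $T$ and every $c$,*

$$P_{\theta,\ell}^n(T\le c)\ge\mathbb P\{{\rm Bin}(n,\ell d^\rho)\le q\}\ \inf_{|J|\le q,\,z}\big\{P_{\theta',\ell'}^n(T^{J,z}\le c)\big\}^{1/r}.\tag{A.2}$$

**Proof.** Condition on the set $J=\{i:Z_i>\theta-d\}$ and on the values $z$ of these observations. The others are i.i.d. with law $P'=P_{\theta,\ell}(\,\cdot\mid Z\le\theta-d)$.

On $(0,\infty)$, the law $P'$ is carried by the points $\theta-v$ with $d\le v<1$, where its density is $\ell\rho v^{\rho-1}/(1-\ell d^\rho)$. The density of $P_{\theta',\ell'}$ at such a point is

$$\ell'\rho\{v-(1-\delta)d\}^{\rho-1}\ge\ell'\rho(\delta v)^{\rho-1}.$$

Hence $P_{\theta',\ell'}\ge rP'$ on $(0,\infty)$. Apply Lemma A.1 to $\{T^{J,z}\le c\}$ and integrate over the event $|J|\le q$. ■

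**Proof of Theorem 2.** (i) Let $R$ be the left-hand side, and suppose that $R<\mathbb EL(S_{q+1}^\gamma)$. Choose $M>0$ and $\beta\in(0,1)$ with $R<(1-\beta)L(M)$. Take $\ell'=1$ and put

$$G_n=\{\theta\in\Theta:R_n(T_n,P_{\theta,\ell'})\le(1-\beta)L(M)\}.$$

The risks are continuous in $\theta$, because $L$ is uniformly continuous and $\theta\mapsto P_{\theta,\ell}$ is continuous in total variation. Each $\theta$ belongs to $G_n$ for all large $n$, so the Lebesgue measure of $\Theta\setminus G_n$ tends to zero. For $\theta'\in G_n$, Markov's inequality gives

$$P_{\theta',\ell'}^n\big(T_n^{J,z}\le\theta'+M(n\ell')^{-\gamma}\big)\ge\beta\qquad\text{for all }|J|\le q\text{ and all }z.$$

Fix $\delta\in(0,1)$, and let $\ell$ be so small that $r=\delta^{\rho-1}\ell'/(2\ell)\ge1$. For $w>0$, put $d=w(n\ell)^{-\gamma}$. Then (A.1) holds for large $n$, and the binomial probability in (A.2) tends to $\mathbb P(S_{q+1}^\gamma>w)$.

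Let $\Delta_n=(n\ell)^\gamma|T_n-\theta|$, where $\theta$ is uniform on $\Theta$ and the sample is drawn from $P_{\theta,\ell}$. The point $\theta'$ of Lemma A.2 lies in $G_n$ with probability tending to one. Taking $c=\theta'+M(n\ell')^{-\gamma}$ in (A.2), we get

$$\liminf_n\mathbb P\{\Delta_n\ge(1-\delta)w-M(\ell/\ell')^\gamma\}\ge\beta^{1/r}\,\mathbb P(S_{q+1}^\gamma>w)\qquad(w>0).$$

Since $\mathbb EL(\Delta_n)=L(0)+\int_0^\infty\mathbb P(\Delta_n\ge t)\,dL(t)$, Fatou's lemma yields

$$\liminf_n\mathbb EL(\Delta_n)\ge\beta^{1/r}\,\mathbb EL\Big(\big\{(1-\delta)S_{q+1}^\gamma-M(\ell/\ell')^\gamma\big\}_+\Big).$$

As $L$ is bounded, the reverse Fatou lemma in $\theta$ gives $\limsup_n\mathbb EL(\Delta_n)\le R$. Let $\ell\to0$, so that $r\to\infty$, and then let $\delta\to0$. We obtain $R\ge\mathbb EL(S_{q+1}^\gamma)$, a contradiction.

(ii) After at most $q$ replacements, the $(q+1)$th largest value is at most $\theta$. It is at least the $(q+1)$th largest of $n-q$ untouched observations. The number of these above $\theta-w(n\ell)^{-\gamma}$ is asymptotically Poisson with mean $w^\rho$. The normalized error is therefore bounded by a variable whose law does not depend on $(J,z)$ and converges to that of $S_{q+1}^\gamma$.

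(iii) Choose $\delta<1$ with $\delta^{\rho-1}\ell_1>\ell_0$. For large $n$, apply Lemma A.2 with $q=0$, $r=1$, $d=n^{-\gamma}$ and $c=(\theta+\theta')/2$. This gives

$$P_{\theta,\ell_0}^n\big(T_n\le\theta-\tfrac{1-\delta}2n^{-\gamma}\big)\ge(1-\ell_0/n)^n\,P_{\theta',\ell_1}^n\big(T_n\le\theta'+\tfrac{1-\delta}2n^{-\gamma}\big).$$

Integrate over $\theta\in\Theta$, changing the variable to $\theta'$ on the right. If the stated convergence held, dominated convergence would give $0\ge e^{-\ell_0}$. ■

**Proof of Theorem 3.** Let $0<\delta<1/p$ and $0<d<1$, and put

$$\theta'=\theta-(1-p\delta)d,\qquad\ell=\pi(1+p)^{-\rho},\qquad\ell'=(1+2p)^{-\rho}.$$

We show that (A.1) implies (A.2), with $\widetilde P_{\theta,\pi,1}$ on the left and $\widetilde P_{\theta',1,2}$ on the right. On their sets of active records, these laws have the constant densities $(p+1)!\,\ell$ and $(p+1)!\,\ell'$.

Define $\tau(u)=\delta u$ for $-d\le u\le0$, and $\tau(u)=u+(1-\delta)d$ otherwise. This map is strictly increasing, fixes $0$, has slope at least $\delta$, and satisfies $u\le\tau(u)\le u+1$. An ordinal estimator is unchanged when every input $x_j+u_j$ is replaced by $x_j+\tau(u_j)$.

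Consider an active record $(x+u,y)$ from $\widetilde P_{\theta,\pi,1}$ whose transformed output is at most $\theta-d$. If all $u_j\in[-d,0]$, the firm is a peer, and

$$y\le\theta-d\le\theta'+\sum_j\tau(u_j).$$

Otherwise at least one coordinate increases by $(1-\delta)d$, and

$$y<\theta+\sum_ju_j\le\theta-(1-\delta)d+\sum_j\tau(u_j)\le\theta'+\sum_j\tau(u_j).$$

Also $\tau(u_j)\le2$ and $y>\theta'-1$. The mapped record therefore lies in the support of $\widetilde P_{\theta',1,2}$.

Now condition on $J=\{i:Y_i^x>\theta-d\}$ and on the records in $J$, and map all records. Those outside $J$ are i.i.d., with density at most $\delta^{-p}(p+1)!\,\ell/(1-\ell d^\rho)$ on the active records. Since $p=\rho-1$, Lemma A.1 gives (A.2), with the mapped records in $J$ playing the role of $z$.

The proof of Theorem 2(i) now applies with this $\ell'$, with $1-p\delta$ in place of $1-\delta$, and with $\pi\to0$. ■

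**Proof of Theorem 4.** Write $\Lambda(t)$ for the sum in (5). It decreases continuously and strictly from $\infty$ to $0$ on $(Z_{[1]}+a,Z_{[1]}+b]$. Thus $T_c$ is well defined, and $T_c-t$ has the sign of $\Lambda(t)-c$. Since $\Lambda(t)$ is nondecreasing in each $Z_i$, the rule $T_c$ is monotone.

For $t=\theta\pm a$, the nonnegative variable $\xi(t-Z)$ vanishes unless $Z>\theta-1$. Over $\mathcal B_\theta$, it is therefore stochastically largest under $P_{\theta,\ell_1}$ and smallest under $P_{\theta,\ell_0}$. In both models, it follows that

$$\alpha_+(c)=P_{\theta,\ell_1}^n\{\Lambda(\theta+a)>c\},\qquad\alpha_-(c)=P_{\theta,\ell_0}^n\{\Lambda(\theta-a)<c\},$$

and these do not depend on $\theta$. Under $P_{\theta,\ell_1}$, the variable $\Lambda(\theta+a)$ is finite, and its only atom is at $0$, with mass $\{1-\ell_1(b-a)^\rho\}^n$. This gives the range of $\alpha_+(c)$.

For the lower bounds, take $t=5/2$. Then $t\pm a$ are interior to $\Theta$, since $a<1/2$. Let $\kappa\in(0,1)$ be the common value of the two sides of (4). Put $Q_-=P_{t-a,\ell_1}$, and define

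$$Q_+=P_{t+a,\ell_0}\ \text{ on }(t-b,\infty),\qquad Q_+=\kappa Q_-\ \text{ on }[0,t-b].$$

By (4), the total mass of $Q_+$ is

$$\ell_0(b+a)^\rho+\kappa\{1-\ell_1(b-a)^\rho\}=\kappa+2a\ell_0(b+a)^{\rho-1}=1.$$

Since $(s+a)/(s-a)$ is decreasing and $\kappa<1$, we have

$$\ell_0(s+a)^{\rho-1}\le\kappa\ell_1(s-a)^{\rho-1}\le\ell_1(s+a)^{\rho-1}\qquad(b\le s<1-a).$$

Reading these as inequalities between densities at $t-s$ shows that $Q_+\in\mathcal B_{t+a}$ and that $Q_+\ge P_{t+a,\ell_0}$ on $(0,\infty)$.

Let $T$ be monotone and $\mathcal M=\mathcal P$, or let $T$ be arbitrary and $\mathcal M=\mathcal B$. In both cases,

$$Q_-^n(T\ge t)\le\alpha_+(T,\mathcal M),\qquad Q_+^n(T<t)\le\alpha_-(T,\mathcal M).\tag{A.3}$$

For the first inequality, note that $P_{t-a-\varepsilon,\ell_1}^n(T\ge t)\le\alpha_+(T,\mathcal M)$ for small $\varepsilon>0$, and use continuity in total variation. The second follows from Theorem 1(i) with $r=1$ in the monotone case, and from $Q_+\in\mathcal B_{t+a}$ in the other.

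The likelihood ratio of $Q_+$ to $Q_-$ is $\kappa\exp\{(\rho-1)\xi(t-z)\}$. Hence $\{\Lambda(t)>c\}$ is a Neyman–Pearson test of size $\alpha_+(c)$. If $\alpha_+(T,\mathcal M)\le\alpha_+(c)$, then (A.3) gives

$$\alpha_-(T,\mathcal M)\ge Q_+^n\{\Lambda(t)\le c\}\ge\alpha_-(c),$$

because $\xi(t-Z)$ has the same law under $Q_+$ as under $P_{t+a,\ell_0}$. ■

The next two lemmas prepare the proofs of Theorems 5 and 6. Let $a_n^*=\bar a_n(K_*)$ if $\rho>2$, and $a_n^*=z_\alpha\{2n\ell\log(1/\eta)\}^{-1/2}$ if $\rho=2$.

LEMMA A.3. *Under (6), $\liminf_n\min(a_n^{\rm mon},a_n^{\rm all})/a_n^*\ge1$.*

**Proof.** Fix $\lambda\in(0,1)$, and put $a=\lambda a_n^*$ and $d=2a$. Define

$$I=\frac{2(\rho-1)^{\rho-1}}{\rho-2}\,\eta^{2-\rho}\quad(\rho>2),\qquad I=2\log(1/\eta)\quad(\rho=2).$$

Then $n\ell d^\rho I=4z_\alpha^2\lambda^\rho=:\sigma^2$. Consequently $nd^\rho\to0$ and $(d/\eta)^\rho=O(1/(n\eta^2))\to0$.

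With $b-a=dy$, equation (4) becomes

$$e^{-\eta}(1+1/y)^{\rho-1}=1-\ell d^\rho(1+y)^{\rho-1}.$$

At $y=u(\rho-1)/\eta$, with $u>0$ fixed, the left side is $1+\eta(1/u-1)+O(\eta^2)$ and the right side is $1-o(\eta)$. So there is a root $y_0\sim(\rho-1)/\eta$. For this root, $b\to0$ and $1-\kappa=O(1/(n\eta))=o(n^{-1/2})$.

Take $Q_\pm$ from the preceding proof, and work under $Q_-$ with $W=2\{(dQ_+/dQ_-)^{1/2}-1\}$. The variable $y=(t-a-Z)/d$ has density $\ell_1d^\rho\rho y^{\rho-1}$ on $(0,y_0)$, and there

$$W=2\{e^{-\eta/2}(1+1/y)^{(\rho-1)/2}-1\}.$$

Elsewhere, $W=2(\sqrt\kappa-1)=o(n^{-1/2})$.

For fixed $M$, the function $W^2y^{\rho-1}$ is bounded on $(0,M]$, so this range contributes $O(nd^\rho)=o(1)$ to $n\mathbb EW^2$. Uniformly on $[1,y_0]$,

$$W=(\rho-1)/y-\eta+O(y^{-2})=O(1/y).$$

These two facts give the Lindeberg condition $n\mathbb E\{W^2\mathbb 1(|W|>\varepsilon)\}\to0$. Direct integration gives

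$$\int_1^{y_0}\Big\{\Big(\frac{\rho-1}y-\eta\Big)^2+O(y^{-3})\Big\}\rho y^{\rho-1}\,dy\sim I,$$

where for $\rho>2$ we use $\int_0^1(1/u-1)^2\rho u^{\rho-1}du=2/\{(\rho-1)(\rho-2)\}$. Therefore $n\mathbb EW^2\to\sigma^2$. Since $\mathbb E(1+W/2)^2=1-\ell d^\rho$, we also have $n\mathbb EW\to-\sigma^2/4$.

It follows that the log-likelihood ratio of the sample satisfies

$$2\sum_i\log(1+W_i/2)=\sum_iW_i-\frac14\sum_iW_i^2+o_p(1)\xrightarrow{\mathcal L}\mathcal N(-\sigma^2/2,\sigma^2).$$

The two error probabilities of any test sum to at least $\mathbb E\min(1,dQ_+^n/dQ_-^n)$. This tends to $2\mathbb P\{\mathcal N(0,1)>\sigma/2\}>2\alpha$. By (A.3), the tolerance $a$ is unattainable for large $n$. ■

Limit theorems of the following type are standard for intermediate order statistics (see, e.g., Drees, 1998). We prove the form that we need. Let $U_1<\dots<U_n$ be uniform order statistics. For weights $w_i\ge0$ summing to one, put $V=\sum_iw_iU_i^\gamma$.

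LEMMA A.4. *Let $\gamma\le1/2$, $k\to\infty$ and $k/n\to0$. Suppose that $\mu_n=\sum_iw_i\delta_{i/k}$ converges weakly to a law $\mu$ on $(0,\infty)$, and that $\sup_n\int(t^{\gamma-1/2-\varepsilon}+t)\,d\mu_n<\infty$ for some $\varepsilon>0$. Then $A_n=\int t^\gamma d\mu_n\to A=\int t^\gamma d\mu$, and*

$$\sqrt k\,\{(n/k)^\gamma V-A_n\}\xrightarrow{\mathcal L}\mathcal N(0,\gamma^2D),\qquad D=\iint(st)^{\gamma-1}\min(s,t)\,d\mu(s)\,d\mu(t).$$

**Proof.** Uniform integrability gives $A_n\to A$. Write $U_i=S_i/S_{n+1}$. Since $(n/S_{n+1})^\gamma=1+O_p(n^{-1/2})$ and $k/n\to0$, it suffices to treat $\int F_k\,d\mu_n$, where

$$F_k(t)=\sqrt k\,\{(S_{\lceil kt\rceil}/k)^\gamma-(\lceil kt\rceil/k)^\gamma\}.$$

By Donsker's theorem and the delta method, $F_k$ converges in law to $\gamma t^{\gamma-1}\mathbb B(t)$, in the uniform norm on compact subsets of $(0,\infty)$. Here $\mathbb B$ is a Brownian motion.

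The inequality $|s^\gamma-1|\le|s-1|$ gives $\mathbb E|F_k(t)|\le t^{\gamma-1/2}$, and the limit process obeys the same bound. By the moment condition, the integrals outside $[1/M,M]$ tend to zero in mean as $M\to\infty$, uniformly in $n$. The limit is therefore $\gamma\int t^{\gamma-1}\mathbb B(t)\,d\mu(t)$. ■

**Proof of Theorems 5 and 6.** *Step 1: reduction to $V$.* Let $T=\sum_iw_iZ_{[i]}$, and generate $Z_{[i]}$ as the $(1-U_i)$-quantile of $P\in\mathcal B_\theta$. If $U_i<\ell$, then

$$\ell_1^{-\gamma}U_i^\gamma\le\theta-Z_{[i]}\le\ell_0^{-\gamma}U_i^\gamma,$$

with equality on the left for $P_{\theta,\ell_1}$ and on the right for $P_{\theta,\ell_0}$. For the remaining indices, all three quantities are bounded.

Hence $\theta-T$ lies between $\ell_1^{-\gamma}V$ and $\ell_0^{-\gamma}V$, and both extremes are attained, up to an error that is uniformly $O(\sum_iw_i\mathbb 1(U_i\ge\ell))$. With probability tending to one, this error is $O(\sum_{i>n\ell/2}w_i)$. The latter sum vanishes for large $n$ if the weights are carried by $i\le k=o(n)$. For (1) it is at most $e^{-m\ell/3}$ for large $n$, which is $o(1/n)$ if $m/\log n\to\infty$.

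*Step 2: three families of weights.* Let $k\to\infty$ with $k=o(n/\log n)$.

For $Z_{[k]}$, we have $\mu_n=\delta_1$ and $A=D=1$.

For (8), with $\rho>2$, the measure $\mu_n$ is the law of $\lceil k\zeta\rceil/k$, where $\zeta$ has distribution function $t^{1-2\gamma}$ on $[0,1]$. The moment condition holds for $\varepsilon<1/2-\gamma$. Integration gives $A=(\rho-2)/(\rho-1)$ and $D=2A$.

For (1), put $k=n/m$. Then $\mu_n$ is the law of $\lceil k\zeta_m\rceil/k$, where $\zeta_m$ is $m$ times the minimum of $m$ independent uniform variables. Since $\zeta_m$ has density and mean at most 1, the moment condition holds. The limit $\mu$ is standard exponential, so that $A=A_{\rm em}$ and

$$D=2\Gamma(1+2\gamma)\int_0^{1/2}u^\gamma(1-u)^{\gamma-1}\,du.$$

Call this integral $I_1$, and let $I_2=\int_0^{1/2}u^{\gamma-1}(1-u)^\gamma du$. Then $I_1+I_2=\Gamma(\gamma)^2/\{2\Gamma(2\gamma)\}$ and $I_2-I_1=4^{-\gamma}/\gamma$. Hence $D=D_{\rm em}$.

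By Step 1 and Lemma A.4, the half-length after the best shift is asymptotic to half the distance between the upper $\alpha$-quantile of $\ell_0^{-\gamma}V$ and the lower $\alpha$-quantile of $\ell_1^{-\gamma}V$. In each of the three families it is therefore asymptotic to

$$\gamma\Big(\frac k{n\ell}\Big)^\gamma\Big\{\frac{\eta A}2+z_\alpha\sqrt{\frac Dk}\Big\},\tag{A.4}$$

and the shift (7) achieves this.

For $\rho>2$, expression (A.4) is minimized at $k=(\rho-2)^2z_\alpha^2D/(\eta A)^2$. By (6), this $k$ tends to infinity and is $o(n/\log n)$. The minimum is $\bar a_n(A^{\rho-2}D)$. For the monotone rule (8), $A^{\rho-2}D=K_*$. Together with Lemma A.3, this proves Theorem 5(i). It also proves the upper bounds in (ii) and (iii).

*Step 3: all other orders.* Let $\rho\ge2$ and $\varepsilon_n=\eta^{1-2\gamma}n^{-\gamma}$. Consider any sequence of shifted quantile or expected maximum frontiers, with $k=n/m$ in the latter case. Let $a$ be a tolerance at which both error probabilities are at most $\alpha$. Passing to subsequences, we distinguish three cases.

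(a) Suppose that $k\to\infty$ and $k\eta^2$ is bounded. Then (A.4) applies.

(b) Suppose that $k\eta^2\to\infty$. Generate samples from $P_{3,\ell_0}$ and $P_{2,\ell_1}$ with the same $U_i$. The difference between their values of $\theta-Z_{[i]}$ is $(\ell_0^{-\gamma}-\ell_1^{-\gamma})U_i^\gamma$ if $U_i<\ell$, and is at least 1 otherwise. For large $n$, the difference between their values of $\theta-T$ is therefore at least $\gamma\eta V/2$.

By the choice of $a$, this difference is at most $2a$ with probability at least $1-2\alpha$. In both families, the indices $i\ge k/2$ carry weight at least $1/2$. Thus $V\ge\frac12(k/4n)^\gamma$ with probability tending to one. It follows that $a/\varepsilon_n$ is at least a constant multiple of $(k\eta^2)^\gamma$, which tends to infinity.

(c) Suppose that $k$ is bounded. We claim that $\liminf n^\gamma a>0$. For quantiles, this holds because $n^\gamma(\theta-Z_{[k]})$ has a continuous limit law for each fixed $k$.

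For (1), the weight $w_1\ge1-e^{-1/k}$ is bounded away from zero. Given $U_2,\dots,U_n$, the variable $(U_1/U_2)^\gamma$ has density at most $\rho$. Under $P_{\theta,\ell}$, on the event $U_2<\ell$, the conditional probability that $T$ falls in a given interval of length $2a$ is thus at most $2a\rho\ell^\gamma/(w_1U_2^\gamma)$. If $n^\gamma a\to0$ along a subsequence, this tends to zero in probability, contradicting the coverage $1-2\alpha$.

For $\rho>2$, cases (b) and (c) give $a/\varepsilon_n\to\infty$, which completes the proof of Theorem 5. For $\rho=2$, we have $\varepsilon_n=n^{-1/2}$, and all three cases give $\liminf\sqrt n\,a>0$. Taking $k\sim\eta^{-2}$ in (A.4) gives the matching upper bound for $a_n^{\rm em}$ and $a_n^{\rm qu}$.

*Step 4: harmonic weights.* Let $\rho=2$, $k=\lceil\eta^{-2}\rceil$ and $H=\sum_{i\le k}1/i\sim2\log(1/\eta)$. Since $|\sqrt s-1-(s-1)/2|\le(s-1)^2/2$,

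$$\mathbb E\Big|\sqrt{S_i}-\sqrt i-\frac{S_i-i}{2\sqrt i}\Big|\le\frac1{2\sqrt i}.$$

Consequently,

$$\sum_{i\le k}\frac{\sqrt{S_i}}i=\sum_{i\le k}i^{-1/2}+\sum_{j\le k}c_j(E_j-1)+O_p(1),$$

where

$$c_j=\frac12\sum_{i=j}^ki^{-3/2}=j^{-1/2}-k^{-1/2}+O(j^{-3/2}).$$

The $c_j$ are bounded and $\sum_jc_j^2=H+O(1)$, so Lyapunov's theorem applies. Multiplication by $(n/S_{n+1})^{1/2}$ adds an error $O_p(\sqrt{k/n})=o_p(1)$. For the weights (10), we obtain

$$\sqrt n\,V=H^{-1}\sum_{i\le k}i^{-1/2}+H^{-1/2}N_n,\qquad N_n\xrightarrow{\mathcal L}\mathcal N(0,1).$$

The centers of $\ell_0^{-1/2}V$ and $\ell_1^{-1/2}V$ differ by $O(\eta\sqrt k/(H\sqrt n))=o((nH)^{-1/2})$. By Step 1, the monotone rule (10), shifted by (7), has half-length asymptotic to $z_\alpha/\sqrt{n\ell H}\sim a_n^*$ in the band model. Lemma A.3 completes the proof of Theorem 6. ■

**Proof of Proposition 2.** The constant $K_*=2(1-1/p)^p$ increases to $2/e$. For $2\le p\le7$, the remaining inequality follows by evaluating the closed forms, as in Table 1.

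For $p\ge8$, the double integral defining $D$ gives

$$K_{\rm em}=\Gamma(1+\gamma)^{1/\gamma}\ \mathbb E\{1/\max(G_1,G_2)\},$$

where $G_1,G_2$ are independent Gamma variables with shape $1+\gamma$. The first factor is $(\mathbb EE_1^\gamma)^{1/\gamma}$, which increases with $\gamma$. The second decreases with $\gamma$, by stochastic ordering, and equals $2\log2$ at $\gamma=0$. Hence

$$K_{\rm em}\le2\log2\cdot\Gamma(10/9)^9<0.85,\qquad K_*\ge2(7/8)^8>0.687,$$

and the ratio $K_*/K_{\rm em}$ exceeds $0.8$. ■
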